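\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
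\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A sharp singular value threshold for the superposition\\ property of $\alpha$-determinantal processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A $(-1/m)$-determinantal process with a locally trace class kernel is a superposition of $m$ independent determinantal processes. We study this property for locally square integrable kernels with locally integrable diagonal. It holds whenever the local singular values are $o(1/n)$. For every $m\ge2$ and $\varepsilon>0$, it fails for a bounded kernel with singular values asymptotic to $\varepsilon/n$, whose process is even indecomposable. Our method also shows that the sine and Ginibre processes are indecomposable. Finally, for $\alpha<0$ and any kernel of our class, $-1/\alpha$ must be an integer unless the process is Poisson.
\end{abstract}

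\noindent{\bf Keywords:} $\alpha$-determinantal process, non-self-adjoint kernel, singular values, superposition, indecomposable point process, infinite divisibility.

\medskip
\noindent{\bf AMS subject classifications:} 60G55, 60E07, 47B10.

\section{Introduction}

For $\alpha<0$, an $\alpha$-determinantal process is usually regarded as a sum of independent determinantal processes. Shirai and Takahashi~\cite{ST} established existence for $\alpha=-1/m$ and suitable self-adjoint kernels, and their processes are sums of this kind. On a finite space, Vere-Jones~\cite{VJ} showed that no others occur.

Maunoury~\cite{M} treated general spaces and non-self-adjoint, locally trace class kernels. Leaving aside the empty process, he proved three facts. The number $m=-1/\alpha$ is an integer (Theorems 4 and 5 of~\cite{M}). The process with kernel $K$ exists iff the determinantal process with kernel $K/m$ exists, so that it is a superposition of $m$ independent copies of the latter (Corollary 6). The process is never infinitely divisible (Theorem 8).

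Without self-adjointness, the trace class assumption is a real restriction. A stationary renewal process with intensity $\rho$ and renewal density $h$ is determinantal with kernel $\rho-h(y-x)\one_{y>x}$. The kernel of the GUE minor process~\cite{JN} has a similar jump. Such jumps produce singular values of order $1/n$.

We show that this order is exactly where the superposition property stops. A counterexample cannot have singular values $o(1/n)$ (Theorem~\ref{th lower}), and there are counterexamples with singular values asymptotic to $\varepsilon/n$ (Theorem~\ref{th examples}).

Below the threshold, we strengthen the absence of infinite divisibility to a description of the independent factors of a connected process (Theorem~\ref{th factors}). This description also fails at the order $1/n$. The closest earlier result known to us is due to Qiu~\cite{Q}. He used zeros of generating functions to recover the two components of the sum of a Poisson process and a locally trace class determinantal process. Gouri\'eroux and Lu~\cite{GL} study decompositions of the total number of points on a finite space.

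In contrast, the integrality of $-1/\alpha$ extends to all locally square integrable kernels with locally integrable diagonal, with Poisson processes as the only exception (Theorem~\ref{th integer}).

\smallskip
Section~\ref{sec prelim} fixes the notation and Section~\ref{sec main} states the results. Section~\ref{sec det} collects the expansions that we need. The lower bound is proved in Section~\ref{sec below} and the examples are built in Section~\ref{sec at}. Section~\ref{sec factors} deals with factors and with integrality.

\section{Preliminaries}\label{sec prelim}

Let $E$ be a locally compact Polish space with a Radon measure $\lambda$, and let $\N=\{1,2,\dots\}$. Throughout the paper, a \emph{kernel} is a Borel function $L:E^2\to\C$ such that, for every compact set $\Lambda$,
\begin{equation}\label{HS}
\int_\Lambda|L(x,x)|\,\lambda(dx)+\int_{\Lambda^2}|L(x,y)|^2\,\lambda(dx)\lambda(dy)<\infty .
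\end{equation}
It defines a Hilbert--Schmidt operator $\LL_\Lambda$ on $L^2(\Lambda,\lambda)$, with singular values $s_1(\LL_\Lambda)\ge s_2(\LL_\Lambda)\ge\cdots$. We drop the index $\Lambda$ when it is fixed. For $x\in E^n$ we write $L[x]=(L(x_i,x_j))_{i,j\le n}$. Subtuples and principal submatrices are denoted by $x_S$ and $A_S$.

We call $L$ \emph{locally trace class} if, for every compact $\Lambda$, there are $v,v'\in L^2(\Lambda;\ell^2)$ such that $L(x,y)=\langle v(x),v'(y)\rangle$ for all $x,y$ outside a null subset of $\Lambda$, the case $x=y$ included. This is the convention of \cite[Remark 13]{M}.

Let $\nu(\sigma)$ be the number of cycles of a permutation $\sigma$. For an $n\times n$ matrix $A$, put
\[
\det\nolimits_\alpha A=\sum_\sigma\alpha^{n-\nu(\sigma)}\prod_iA_{i\sigma(i)},\qquad
c(A)=(-1)^{n-1}\sum_{\nu(\sigma)=1}\prod_iA_{i\sigma(i)} .
\]
A point process is $\alpha$-determinantal with kernel $K$ if its correlation functions, that is, the densities of its factorial moment measures, are $\det_\alpha K[x]$.

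We only consider $\alpha<0$, and we set $\gamma=-1/\alpha$ and $L=K/\gamma$. The correlation functions are then $W_\gamma(L[x])$, where
\[
W_\gamma(A)=\sum_{\pi}\prod_{B\in\pi}\gamma\,c(A_B)
\]
and $\pi$ runs over the partitions of $\{1,\dots,n\}$. We call such a process a \emph{$(\gamma,L)$-process}. As $W_1=\det$, a $(1,L)$-process is a determinantal process with kernel $L$. Set
\[
\Gamma(L)=\{\gamma>0:\text{ a $(\gamma,L)$-process exists}\}.
\]
In this notation, \cite{M} shows that $\Gamma(L)=\N$ whenever $L$ is locally trace class and some $(\gamma,L)$-process exists and is not almost surely empty.

A point process is \emph{trivial} if it is almost surely empty; we count this as a Poisson process. It is \emph{indecomposable} if it is not, in law, the sum of two independent non-trivial point processes. It is \emph{connected} if there is no Borel set $B$ such that its restrictions to $B$ and $E\setminus B$ are independent and non-trivial.

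Finally, let $H(x,y)=L(x,y)-L(y,x)$, with associated operators $\HH_\Lambda$. We consider the condition
\begin{equation}\tag{S}\label{S}
\sum_{n\le N}s_n(\HH_\Lambda)=o(\log N)\quad\text{for every compact set }\Lambda\subset E .
\end{equation}
The sum of the first $N$ singular values is a norm, invariant under transposition and complex conjugation. Hence \eqref{S} holds if $s_n(\LL_\Lambda)=o(1/n)$ for all $\Lambda$, and it is preserved by trace class perturbations.

\section{Main results}\label{sec main}

\begin{theorem}\label{th lower}
Let $m\in\N$ and let $L$ be a kernel satisfying \eqref{S}. If an $(m,L)$-process exists, then the determinantal process with kernel $L$ exists, and the $(m,L)$-process is the sum of $m$ independent copies of it.
\end{theorem}

This is a lower bound on singular values. If a $(-1/m)$-determinantal process with kernel $K$ is not such a superposition, then for some compact set $\Lambda$
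\[
\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}s_n(\K_\Lambda)>0,
\qquad\text{and so}\qquad\limsup_{n\to\infty}n\,s_n(\K_\Lambda)>0 .
\]
The next theorem shows that the bound is attained, and that $0$ cannot be replaced by a positive constant.

\begin{theorem}\label{th examples}
Let $\varepsilon>0$ and let $m\ge2$ be an integer. Each of the following properties holds for some real kernel $L$ on a compact interval with Lebesgue measure, which takes finitely many values and satisfies $s_n(\LL)\sim\varepsilon/n$.
\begin{itemize}
\item[(i)] $\Gamma(L)=\{m,m+1,m+2,\dots\}$, and the $(m,L)$-process is indecomposable.
\item[(ii)] $\Gamma(L)=\{2,4,6,\dots\}$.
\item[(iii)] The determinantal process with kernel $L$ exists, is connected, and is the sum of infinitely many independent non-trivial processes, each having either $0$ or $2$ points.
\end{itemize}
\end{theorem}

Property (iii) is also impossible below the threshold. To state this, we use the generating functional $G_\xi(g)=\E\prod_{x\in\xi}(1+g(x))$, where $g$ is a bounded complex Borel function with compact support.

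\begin{theorem}\label{th factors}
Let $m\in\N$, let $L$ satisfy \eqref{S}, and let $\xi$ be a connected $(m,L)$-process which is not Poisson. Let $\eta$ be the determinantal process with kernel $L$. If $\xi$ is the sum of two independent point processes $\xi_1$ and $\xi_2$, there are $k\in\{0,\dots,m\}$ and a real, locally integrable function $a$ such that
\[
G_{\xi_1}(g)=e^{\int ag\,d\lambda}\,G_\eta(g)^k,\qquad
G_{\xi_2}(g)=e^{-\int ag\,d\lambda}\,G_\eta(g)^{m-k}.
\]
If $L$ is locally trace class, then $a=0$ almost everywhere.
\end{theorem}

Taking $m=1$ gives the following statement.

\begin{corollary}
If a connected, non-Poisson determinantal process whose kernel satisfies \eqref{S} is the sum of two independent point processes, one of them is Poisson. If the kernel is locally trace class, the process is indecomposable.
\end{corollary}

Independence of the restrictions to $B$ and $E\setminus B$ forces $L(x,y)L(y,x)=0$ a.e.\ on $B\times(E\setminus B)$. So the process is connected as soon as $L\neq0$ a.e. In particular, the sine and Ginibre processes are indecomposable.

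\begin{theorem}\label{th integer}
Let $\alpha<0$. If an $\alpha$-determinantal process with a kernel satisfying \eqref{HS} is not Poisson, then $-1/\alpha\in\N$ and the process is not infinitely divisible.
\end{theorem}

\begin{remark}
The exception is needed: the kernel $\one_{x\le y}$ on $\R$ gives the Poisson process for every $\alpha$. In general, $\Gamma(L)$ is either $(0,\infty)$ or a subset of $\N$ closed under addition. We do not know whether every such subset occurs.
\end{remark}

\section{Regularized determinant expansions}\label{sec det}

We use the following properties of the regularized determinant of Hilbert--Schmidt operators \cite[Chapter 9]{Si}. The function $\A\mapsto\Det_2(\I+\A)$ is holomorphic and bounded on bounded sets. It equals $\prod(1+\mu)e^{-\mu}$, the product being over the eigenvalues of $\A$. For small $\A$, its logarithm is $\sum_{n\ge2}(-1)^{n-1}\tr(\A^n)/n$. Moreover,
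\begin{equation}\label{mult}
\Det_2\big((\I+\A)(\I+\B)\big)=\Det_2(\I+\A)\Det_2(\I+\B)\,e^{-\tr\A\B}.
\end{equation}

For $g$ bounded and supported in a compact set $\Lambda$, set
\[
D_L(g)=\exp\Big(\int g(x)L(x,x)\,\lambda(dx)\Big)\Det_2(\I+g\LL_\Lambda).
\]
Write the traces as integrals and apply the exponential formula. For small $g$, this gives
\begin{equation}\label{expansion}
\begin{split}
\log D_L(g)&=\sum_{n\ge1}\frac1{n!}\int c(L[x])\,g^{\otimes n}\,d\lambda^{\otimes n},\\
D_L(g)^\gamma&=1+\sum_{n\ge1}\frac1{n!}\int W_\gamma(L[x])\,g^{\otimes n}\,d\lambda^{\otimes n}.
\end{split}
\end{equation}
The convergence is absolute, because $|L|$ is also a kernel. For $\gamma=1$, the second formula holds for all $g$.

We write $\Psi\succeq0$ when a power series $\Psi$ has non-negative coefficients.

\begin{lemma}\label{lem pringsheim}
Let $\Phi$ be entire on $\C$, with $\Phi(0)=1$, and let $\gamma>0$. If $\Phi^\gamma\succeq0$, then this series converges everywhere and $\Phi\ge1$ on $[0,\infty)$.
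\end{lemma}

\begin{proof}
Let $G$ be the sum of the series and $R$ its radius of convergence. On $[0,R)$ we have $G\ge1$, and $G^{1/\gamma}=\Phi$ by analyticity. If $R<\infty$, then $\Phi(R)\ge1$ and $G$ extends analytically near $R$. This contradicts Pringsheim's theorem.
\end{proof}

Let $\xi$ be a $(\gamma,L)$-process. By the lemma, applied to $z\mapsto D_L(z\one_\Lambda)$, the second series in \eqref{expansion} converges absolutely for all $g$, and its sum is $G_\xi(g)$. The entire functions $G(z)=G_\xi(zg)$ and $\Phi(z)=D_L(zg)$ satisfy $\Phi G'=\gamma\Phi'G$. Therefore
\begin{equation}\label{modulus}
|G_\xi|=|D_L|^\gamma,\qquad\text{and}\qquad G_\xi=D_L^\gamma\ \text{ if }\gamma\in\N .
\end{equation}
In particular, the law of $\xi$ is unique. Conversely, a point process with $G_\xi(g)=D_L(g)^\gamma$ for all small step functions $g$ is a $(\gamma,L)$-process, by comparison of coefficients. It follows that $\Gamma(L)$ is closed under addition.

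\smallskip
Let $A$ be an $n\times n$ matrix and $j\in\Z_+^n$. Replace each entry $A_{ii'}$ by a $j_i\times j_{i'}$ block filled with this value. For $r\in\C^n$, adding $r_i$ times the identity to the $i$-th diagonal block, for each $i$, gives a matrix $A^r\langle j\rangle$. Adding instead $(\sgn(q-p))_{p,q}$ to each diagonal block gives a matrix $A^{\sgn}\langle j\rangle$. Both types of diagonal block appear in the classification by Huang and Oeding~\cite{HO} of the matrices whose principal minors depend only on their size.

\begin{lemma}\label{lem blocks}
As power series in $t=(t_1,\dots,t_n)$,
\begin{align}
\sum_jW_\gamma(A^r\langle j\rangle)\frac{t^j}{j!}&=\big(e^{r\cdot t}\det(I+A\diag t)\big)^\gamma,\label{flat}\\
\sum_j\det(A^{\sgn}\langle j\rangle)\frac{t^j}{j!}&=\sum_{S\subset\{1,\dots,n\}}\det A_S\prod_{i\in S}\sinh t_i\prod_{i\notin S}\cosh t_i .\label{jump}
\end{align}
\end{lemma}

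\begin{proof}
Let $T_i$ be the matrix added to the $i$-th block, and write $\det(T_i+z\one\one^{\mathsf T})=\tau_i+z\tau_i'$. If the $T_i$ are invertible, the determinant of the whole matrix is
\[
\Big(\prod_i\tau_i\Big)\det\big(I+A\diag(\tau_i'/\tau_i)\big)=\sum_S\det A_S\prod_{i\in S}\tau'_i\prod_{i\notin S}\tau_i .
\]
By continuity, the last expression is valid in general.

For $T_i=r_iI$, the exponential generating functions of $\tau_i$ and $\tau'_i$ are $e^{r_it_i}$ and $t_ie^{r_it_i}$. This gives \eqref{flat} for $\gamma=1$. By the exponential formula, the left side of \eqref{flat} equals $\exp(\gamma\sum_{j\ne0}c(A^r\langle j\rangle)t^j/j!)$, which gives the general case.

For the sign matrix, $T_i\pm\one\one^{\mathsf T}$ is triangular, so $\tau_i\pm\tau'_i=(\pm1)^{j_i}$. The generating functions are now $\cosh t_i$ and $\sinh t_i$.
\end{proof}

\begin{lemma}\label{lem divisors}
Let $\Phi(t)=e^{r\cdot t}P_1(t)\cdots P_d(t)$, where the $P_l$ are entire of exponential type on $\C^n$ and $P_l(0)=1$. Assume that their zero sets are distinct irreducible analytic hypersurfaces, along which they vanish to first order. If $\Phi^m=\Psi_1\Psi_2$ with $m\in\N$, $\Psi_i\succeq0$ and $\Psi_i(0)=1$, then $\Psi_1=e^h\prod_lP_l^{k_l}$, with $h$ linear and $k_l\in\{0,\dots,m\}$.
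\end{lemma}

\begin{proof}
The coefficients of $\Psi_i$ are bounded by those of $\Phi^m$, so $\Psi_i$ is entire of exponential type. Let $k_l$ be the order of $\Psi_1$ along the $l$-th hypersurface. Then $\Psi_1/\prod P_l^{k_l}$ and $\Psi_2/\prod P_l^{m-k_l}$ are entire, and their product has no zero. So the first one is $e^h$, with $h$ entire and $h(0)=0$. By Hadamard's theorem, $h$ is linear on every line through $0$, hence linear.
\end{proof}

\section{Kernels below the threshold ($s_n=o(1/n)$)}\label{sec below}

In \cite[Lemma 14]{M}, Lusin's theorem carries almost everywhere inequalities over to configurations with repeated points. We replace a repeated point by a large cluster on which the kernel is almost constant off the diagonal. The difficulty is to find clusters on which it is almost symmetric.

We begin with a packing bound. Its proof follows the linear programming method of Delsarte, Goethals and Seidel~\cite{DGS}, with a test function built from the classical Fej\'er--Korovkin polynomial. What matters is that the exponent is linear in $\sigma$.

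\begin{lemma}\label{lem code}
Let $\sigma\ge1\ge\delta>0$. Let $w_i,w'_i$, $1\le i\le N$, be vectors of squared norm at most $\sigma$ in a complex Hilbert space, such that
\[
\max\big(|\Im\langle w_i,w_j\rangle|,\,|\Im\langle w'_i,w'_j\rangle|\big)\ge\delta\qquad(i\ne j).
\]
Then $N\le3n^2\,81^n$, where $n=\lceil3\pi\sigma/\delta\rceil$.
\end{lemma}

\begin{proof}
Put $\kappa=\cos(\pi/n)\ge1/2$, $s(\theta)=\sum_{k=1}^{n-1}\sin(k\pi/n)e^{\mathrm ik\theta}$ and $P=|s|^2$. We have
\[
(\cos\theta-\kappa)\,s(\theta)=\tfrac12\sin(\pi/n)\,(1+e^{\mathrm in\theta}).
\]
So $P$ and $(\cos\theta-\kappa)P$ have non-negative Fourier coefficients. The same is then true of
\[
T(\theta,\theta')=\big[(\cos\theta-\kappa)+(\cos\theta'-\kappa)+2\kappa(1-\kappa)\big]P(\theta)P(\theta'),
\]
which has degree at most $n$ in each variable.

Let $P_0$ and $T_0$ be the constant coefficients. Then $T_0\ge2\kappa(1-\kappa)P_0^2>0$, and $P(0)\le nP_0$ by the Cauchy--Schwarz inequality. Hence
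\[
T(0,0)=2(1-\kappa^2)P(0)^2\le3n^2T_0 .
\]
The bracket in $T$ equals $\cos\theta+\cos\theta'-1-\cos(2\pi/n)$. So $T\le0$ as soon as $|\theta|$ or $|\theta'|$ belongs to $[2\pi/n,\pi]$.

Write $z_{ij}=2\sigma+\langle w_i,w_j\rangle=|z_{ij}|e^{\mathrm i\theta_{ij}/2}$. Here $\sigma\le|z_{ij}|\le3\sigma$, $|\theta_{ij}|\le\pi$ and $\theta_{ii}=0$. Define $z'_{ij}$ and $\theta'_{ij}$ in the same way. If $|\Im z_{ij}|\ge\delta$, then $|\theta_{ij}|\ge2\delta/(3\sigma)\ge2\pi/n$. Thus $T(\theta_{ij},\theta'_{ij})\le0$ for $i\ne j$.

For $|k|\le n$ we have $|z_{ij}|^{2n}e^{\mathrm ik\theta_{ij}}=z_{ij}^{n+k}\,\overline{z_{ij}}^{\,n-k}$. By the Schur product theorem, the matrices $(|z_{ij}z'_{ij}|^{2n}e^{\mathrm i(k\theta_{ij}+k'\theta'_{ij})})_{i,j}$ with $|k|,|k'|\le n$ are positive semidefinite, so their entries have a non-negative sum. Therefore
\[
T_0N^2\sigma^{4n}\le\sum_{i,j}|z_{ij}z'_{ij}|^{2n}\,T(\theta_{ij},\theta'_{ij})\le N(3\sigma)^{4n}\,T(0,0),
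\]
and the bound follows.
\end{proof}

\begin{lemma}\label{lem tuples}
Assume \eqref{S}. Let $B$ be a relatively compact Borel set with $\lambda(B)>0$, let $\mu$ be the normalized restriction of $\lambda$ to $B$, and let $k\in\N$. There is a random vector $(y_1,\dots,y_k)$ whose law is absolutely continuous with respect to $\mu^{\otimes k}$, whose marginals are at most $4\mu$, and which satisfies $|H(y_p,y_q)|\le1/k$ for all $p,q$.
\end{lemma}

\begin{proof}
On $L^2(B,\mu)$, the singular values of $\Re H$ and of $\Im H$ still have partial sums $o(\log N)$. Take a real singular value decomposition $\Re H(x,y)=\sum_ns_n\varphi_n(x)\psi_n(y)$. For a large integer $M$, set
\[
w(x)=\big(\sqrt{s_n/2}\,(\psi_n(x)+\mathrm i\varphi_n(x))\big)_{n\le M^3},\qquad
R(x,y)=\Re H(x,y)-\Im\langle w(x),w(y)\rangle ,
\]
the inner product being linear in its first argument. Since $\Re H$ is antisymmetric, $R$ is the antisymmetric part of the tail $n>M^3$ of the decomposition. As $s_n=O(n^{-1}\log n)$, we get
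\[
\|R\|^2_{L^2(\mu\otimes\mu)}=O(M^{-3}\log^2M).
\]
Define $w'$ and $R'$ from $\Im H$ in the same way. Then $\beta=\int(|w|^2+|w'|^2)\,d\mu=o(\log M)$. Put $\sigma=1+\sqrt{\beta\log M}$, so that $\sigma=o(\log M)$ and $\beta/\sigma\to0$.

Draw $Y_1,\dots,Y_M$ independently from $\mu$. By Markov's inequality, for large $M$ the following event $\Omega$ has probability at least $1/2$:
\begin{itemize}
\item $|R(Y_i,Y_j)|$ and $|R'(Y_i,Y_j)|$ are at most $1/(4k)$ for all $i\ne j$;
\item the set $V=\{i:|w(Y_i)|^2+|w'(Y_i)|^2\le\sigma\}$ has at least $3M/4$ elements.
\end{itemize}

On $\Omega$, join distinct $i,j\in V$ when $|H(Y_i,Y_j)|\le1/k$. Lemma~\ref{lem code}, with $\delta=1/(4k)$, shows that every independent set of this graph has fewer than $Q$ elements, where $Q=M^{o(1)}$. By the Erd\H os--Szekeres bound for Ramsey numbers, any $Q^k$ vertices contain a clique of size $k$. For large $M$ we have $Q^k\le M/4$. Removing cliques one at a time, by a fixed rule, we thus obtain disjoint $k$-cliques covering at least $M/2$ vertices.

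Condition on $\Omega$, choose one of these cliques uniformly, order it uniformly, and let $y_1,\dots,y_k$ be the corresponding points. Their law is absolutely continuous, and for every Borel set $B'$,
\[
\PP(y_p\in B')\le\frac1{\PP(\Omega)}\cdot\frac2M\,\E\,\#\{i:Y_i\in B'\}\le4\mu(B').\qedhere
\]
\end{proof}

\begin{proposition}\label{prop clusters}
Let $\Lambda$ be compact. Assume \eqref{S}, and assume that $W_\gamma(L[x])\ge0$ a.e.\ on $\Lambda^d$ for all $d$. Fix $n$, a Borel map $F$ from $\Lambda^n$ to a separable metric space, and null sets $\mathcal N_d\subset\Lambda^d$. For a.e.\ $x\in\Lambda^n$ there are $b\in\C^n$ and arrays $(y^k_{ip})_{i\le n,\,p\le k}$ of points of $\Lambda$, $k\in\N$, such that:
\begin{itemize}
\item[(a)] no $d$-tuple of entries of $y^k$ with distinct indices belongs to $\mathcal N_d$;
\item[(b)] $F(y^k_{1p_1},\dots,y^k_{np_n})\to F(x)$;
\item[(c)] $L(y^k_{ip},y^k_{jq})\to b_i$ if $i=j$ and $p\ne q$, and $L(y^k_{ip},y^k_{jq})\to L(x_i,x_j)$ otherwise.
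\end{itemize}
The limits, as $k\to\infty$, are uniform in all the indices.
\end{proposition}

\begin{proof}
We may assume that $L[x]$ is a component of $F(x)$, and that $W_\gamma(L[\,\cdot\,])\ge0$ outside the sets $\mathcal N_d$. Take increasing finite partitions of $\Lambda$ which generate its Borel sets, and the product partitions of $\Lambda^n$. Apply the martingale convergence theorem to the preimages under $F$ of a countable base. For a.e.\ $x$ and every $k$, we find a cell $B_1\times\dots\times B_n\ni x$ of positive measure, in which the points with $\operatorname{dist}(F,F(x))>1/k$ have proportion less than $(4k)^{-n}$.

Draw the $n$ rows of an array independently, using Lemma~\ref{lem tuples} in $B_i$ for row $i$. Each of the $k^n$ vectors $(y_{1p_1},\dots,y_{np_n})$ has a law bounded by $4^n$ times the uniform law of the cell. So, with positive probability, $F$ is within $1/k$ of $F(x)$ at all of them. Property (a) holds almost surely. This gives (a), (b) and the second part of (c).

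Now fix a row $i$ and write $l_{pq}=L(y_{ip},y_{iq})$, so that $|l_{pq}-l_{qp}|\le1/k$. The inequalities $W_\gamma\ge0$ of orders $1$, $2$ and $3$ show that, for distinct $p,q,r$,
\[
l_{pp}\ge0,\qquad l_{pq}l_{qp}\in(-\infty,\gamma\,l_{pp}l_{qq}],\qquad l_{pq}l_{qr}l_{rp}+l_{qp}l_{rq}l_{pr}\in\R .
\]
The numbers $l_{pp}$ are bounded independently of $k$. So we can fix $R\ge10$ such that $R(R-1)>\gamma\,l_{pp}l_{qq}$ always holds.

Call a pair $p<q$ \emph{large} if $|l_{pq}|>R$. A large pair satisfies $l_{pq}l_{qp}<0$. Suppose that the three pairs of a triple are large. Then $l_{pq}l_{qr}l_{rp}$ and $l_{qp}l_{rq}l_{pr}$ have a real sum and a negative product, so they are real and their ratio is negative. But this ratio is a product of three numbers within $1/9$ of $1$. Hence no such triple exists.

Cut the disc $|z|\le R$ into finitely many pieces of small diameter. Colour a pair $p<q$ by the piece containing $l_{pq}$, with one more colour for the large pairs. By Ramsey's theorem, the row contains monochromatic subsets whose size tends to infinity with $k$, and their colour is one of the pieces. Keep such a subset in each row, let the diameter tend to $0$ slowly enough, and pass to a subsequence along which the piece chosen in row $i$ converges to a point $b_i$. After shortening the rows and renumbering, we obtain (c).
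\end{proof}

For $x$ and $b$ as in the proposition, let $A$ be the matrix $L[x]$ with its diagonal replaced by $b$, and set
\begin{equation}\label{Phi}
r_i=L(x_i,x_i)-b_i,\qquad\Phi(t)=e^{r\cdot t}\det(I+A\diag t).
\end{equation}
On subarrays with $j_i$ points in row $i$, the matrix of $L$ converges uniformly to $A^r\langle j\rangle$. So \eqref{flat} gives $\Phi^\gamma\succeq0$.

\begin{corollary}\label{cor minors}
Under the assumptions of Proposition~\ref{prop clusters}, $\det L[x]\ge0$ a.e.\ on $\Lambda^n$ for all $n$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem pringsheim}, applied along rays, gives $\Phi\ge1$ on $[0,\infty)^n$. In particular, $e^{r_iz}(1+b_iz)\ge1$ for $z\ge0$. This function is real on $\R$, so its zero, if any, is real. Hence $b_i$ and $r_i$ are real, and letting $z\to\infty$ shows that $r_i\ge0$.

It follows that $\det(I+A\diag t)>0$ on $[0,\infty)^n$. Taking $t=z\one_S$ and $z\to\infty$ gives $\det A_S\ge0$. Finally, $\det L[x]=\sum_S\det A_S\prod_{i\notin S}r_i\ge0$.
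\end{proof}

\begin{proof}[Proof of Theorem~\ref{th lower}]
Let $\xi$ be an $(m,L)$-process. Fix a compact set $\Lambda$ and $p\in(0,1)$. We regard all functions, constants included, as functions on $\Lambda$. Since
\[
D_L(-p)^m=\E(1-p)^{\xi(\Lambda)}>0,
\]
the operator $\I-p\LL$ is invertible. The operator $\J=\LL(\I-p\LL)^{-1}=\LL+p\J\LL$ is Hilbert--Schmidt. Starting from any version $J_0$ of its kernel, we choose the version
\[
J(x,y)=L(x,y)+p\int_\Lambda J_0(x,z)L(z,y)\,\lambda(dz),
\]
where a divergent integral is replaced by $0$. Its diagonal is integrable. It satisfies \eqref{S} on $\Lambda$, because $\J\LL$ is trace class. From $\I+(h-p)\LL=(\I+h\J)(\I-p\LL)$ and \eqref{mult}, we get
\begin{equation}\label{shift}
D_L(h-p)=D_L(-p)\,D_J(h).
\end{equation}

Thus $D_J(h)^m$ is a positive multiple of $\E\prod_{x\in\xi\cap\Lambda}(1-p+h(x))$. For a partition $\Lambda_1,\dots,\Lambda_d$ of $\Lambda$ and $h=\sum z_i\one_{\Lambda_i}$, this is a series in $z$ with non-negative coefficients. By \eqref{expansion}, $W_m(J[x])$ has a non-negative integral over every product set, so it is non-negative a.e. Corollary~\ref{cor minors} gives $\det J[x]\ge0$ a.e., for all $n$.

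In particular $D_J(p)\ge1$, and \eqref{shift} with $h=p$ shows that $D_L(-p)>0$. Hence
\[
D_L\Big(p\sum_i(z_i-1)\one_{\Lambda_i}\Big)=D_L(-p)\,D_J\Big(p\sum_iz_i\one_{\Lambda_i}\Big)\succeq0 .
\]
Letting $p\to1$, we see that $D_L(\sum_i(z_i-1)\one_{\Lambda_i})$ is a probability generating function.

These distributions are consistent when sets are removed or merged. The mean attached to a set $B$ is $\int_BL(x,x)\lambda(dx)$, which tends to $0$ as $B\downarrow\emptyset$. The existence theorem for point processes \cite[Theorem 9.2.X]{DVJ} yields a process $\eta$ with $G_\eta=D_L$ on step functions. It is a $(1,L)$-process, and $G_\xi=G_\eta^m$.
\end{proof}

\section{Kernels at the threshold ($s_n\sim\varepsilon/n$)}\label{sec at}

Let $\ell>0$, $I_1=[0,\ell)$ and $I_2=[\ell,2\ell]$. Given a real $2\times2$ matrix $A$, consider the kernel
\begin{equation}\label{kernel}
L(x,y)=A_{ij}+\delta_{ij}\sgn(y-x),\qquad x\in I_i,\ y\in I_j .
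\end{equation}
On an interval of length $\ell$, the kernel $\sgn(y-x)$ defines a skew-adjoint operator. Its eigenfunctions are the antiperiodic exponentials, and its eigenvalues are $\pm2\mathrm i\ell/(\pi(2k-1))$, $k\in\N$. The operator $\LL$ differs from the direct sum of two such operators by an operator of rank at most $2$. Hence $s_n(\LL)\sim4\ell/(\pi n)$.

\begin{lemma}\label{lem realize}
Let $f(s,t)$ be a real linear combination of the four functions $e^{\pm s\pm t}$, with $f(\ell,\ell)>0$. There is a kernel of the form \eqref{kernel} such that
\[
D_L(g)=f\Big(\ell+\int_{I_1}g,\ \ell+\int_{I_2}g\Big)\Big/f(\ell,\ell).
\]
An integer $k\ge1$ belongs to $\Gamma(L)$ iff $f^k\succeq0$.
\end{lemma}

\begin{proof}
Write
\[
\frac{f(\ell+s,\ell+t)}{f(\ell,\ell)}=\cosh s\cosh t+a\sinh s\cosh t+b\cosh s\sinh t+d\sinh s\sinh t,
\]
and take $A=\left(\begin{smallmatrix}a&1\\ ab-d&b\end{smallmatrix}\right)$. If $x$ is strictly increasing and has $j_i$ coordinates in $I_i$, then $L[x]=A^{\sgn}\langle j\rangle$. The formula for $D_L$ follows from \eqref{expansion} and \eqref{jump}.

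If $k\in\Gamma(L)$, then $f(\ell z_1,\ell z_2)^k/f(\ell,\ell)^k$ is the generating function of the numbers of points in $I_1$ and $I_2$, so $f^k\succeq0$. Conversely, if $f^k\succeq0$, draw two numbers with this generating function and place as many independent uniform points in $I_1$ and $I_2$. The resulting process has generating functional $D_L^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th examples}]
For (i) and (ii) we use Lemma~\ref{lem realize} with $\ell=\pi\varepsilon/4$. In both cases $f$ will have zeros, so no $(\gamma,L)$-process is Poisson, by \eqref{modulus}. Theorem~\ref{th integer}, whose proof is independent of this section, then gives $\Gamma(L)\subset\N$.

\smallskip
(i) Let $\theta=m-1/2$ and, for a small $\delta>0$,
\[
f(s,t)=(\cosh s+\delta\sinh s)(\cosh t+\delta\sinh t)-\theta\delta^2\sinh s\sinh t .
\]
Fix $k\ge1$. Write $((1+x)(1+y)-\theta xy)^k=\sum p_{ij}x^iy^j$, and set $e_i(s)=\cosh^{k-i}s\,\sinh^is$ for $0\le i\le k$. Then
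\[
f^k=\sum_{i,j}p_{ij}\delta^{i+j}e_i(s)e_j(t),\qquad p_{00}=1,\quad p_{10}=p_{01}=k,\quad p_{11}=k(k-\theta).
\]
If $k<m$, the coefficient $\delta^2p_{11}$ of $st$ is negative, so $k\notin\Gamma(L)$.

On the other hand, $e_i-e_{i+2}=\cosh^{k-i-2}s\,\sinh^is\succeq0$ for $i\le k-2$. Grouping the terms according to the parities of $i$ and $j$, we get, for $\delta\le1$,
\[
f^k-\sum_{i,j\in\{0,1\}}(p_{ij}-C_k\delta^2)\,\delta^{i+j}e_i(s)e_j(t)\succeq0,\qquad C_k=\sum_{i,j}|p_{ij}| .
\]
For $\delta$ small enough, this gives $f^k\succeq0$ for $m\le k\le2m-1$, hence for all $k\ge m$. So $\Gamma(L)=\{m,m+1,\dots\}$.

To prove indecomposability, write $f=e^sa(t)+e^{-s}b(t)$. The functions $a$ and $b$ are linearly independent combinations of $\cosh t$ and $\sinh t$, so they have no common zero. For small $\delta$, the function $a$ has zeros, and they are simple. The zero set of $f$ is $\{e^{2s}=-b(t)/a(t)\}$. It is a covering of the connected set $\{ab\ne0\}\subset\C$, and $\partial_sf\neq0$ on it. A loop around a zero of $a$ changes $s$ by $\pm\mathrm i\pi$, so this covering is connected. Thus $f$ vanishes to first order on an irreducible curve.

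Suppose that the $(m,L)$-process is an independent sum $\xi_1+\xi_2$. The generating functions of the numbers of points of $\xi_i$ in $I_1$ and $I_2$, suitably normalized, give $f^m=\Psi_1\Psi_2$ with $\Psi_i\succeq0$ and $\Psi_i(0)=1$. By Lemma~\ref{lem divisors},
\[
\Psi_1=e^{us+vt}f^k,\qquad\Psi_2=e^{-us-vt}f^{m-k},
\]
and $u,v$ are real because the coefficients are. For $s>0$ we have $|\Psi_i(-s,0)|\le\Psi_i(s,0)$, while $f(-s,0)/f(s,0)\to(1-\delta)/(1+\delta)>0$ as $s\to\infty$. This forces $u\ge0$ and $-u\ge0$. Likewise $v=0$. So $f^k\succeq0$ and $f^{m-k}\succeq0$, which is possible only for $k\in\{0,m\}$. One of the two processes is therefore trivial.

\smallskip
(ii) Let $f(s,t)=e^t\cosh s+e^{-t}\sinh s$. Then
\[
f^2=\cosh2s\cosh2t+\sinh2s+\sinh2t\succeq0,
\]
so $\Gamma(L)$ contains the even integers. For odd $k$, the coefficient of $s^k$ in $f^k$ is $e^{-kt}$ plus a linear combination of the functions $e^{jt}$ with $|j|\le k-2$. Its Taylor coefficients of large odd order are negative, so $k\notin\Gamma(L)$.

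\smallskip
(iii) Let $\ell=\pi\varepsilon/2$ and $L(x,y)=\tanh\ell+\sgn(y-x)$ on $[0,\ell]$. Then $s_n(\LL)\sim\varepsilon/n$. With $a_k=\pi(k-1/2)$, formula \eqref{jump} for $n=1$ gives
\[
D_L(g)=\frac{\cosh(\ell+\int g)}{\cosh\ell}=\prod_{k\ge1}\frac{a_k^2+(\ell+\int g)^2}{a_k^2+\ell^2}.
\]
The $k$-th factor is the generating functional of a process which consists of two independent uniform points with probability $\ell^2/(a_k^2+\ell^2)$, and is empty otherwise. These probabilities are summable. So the independent sum of these processes is a finite point process, and it is determinantal with kernel $L$. It is connected because $L$ does not vanish.
\end{proof}

\section{Factors and infinite divisibility}\label{sec factors}

\begin{proof}[Proof of Theorem~\ref{th factors}]
The factorial moment measures of $\xi_1$ and $\xi_2$ are bounded by those of $\xi$. So they have symmetric densities $\rho^1,\rho^2\ge0$, and independence gives
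\begin{equation}\label{convolution}
W_m(L[x])=\sum_{S\subset\{1,\dots,n\}}\rho^1(x_S)\,\rho^2(x_{S^c})\quad\text{for a.e. }x\in E^n .
\end{equation}
Define the truncated correlation functions $u$ of $\xi_1$ by $\rho^1(x)=\sum_\pi\prod_{B\in\pi}u(x_B)$, and write $c(x)=c(L[x])$. We want to show that $u=kc$ in all orders $n\ge2$.

\smallskip
\emph{A factorization at almost every $x$.} On any compact set, apply Proposition~\ref{prop clusters} with $F(x)=(\rho^1(x_S))_S$ and with the null sets where \eqref{convolution} fails. For $j\in\Z_+^n$, average $\rho^1$ and $\rho^2$ over all subarrays with $j_i$ points in row $i$. By \eqref{convolution} and property (c), the values being averaged are uniformly bounded for each fixed $j$. Along a subsequence, all the averages converge, to limits $a_j^1$ and $a_j^2$.

Two independent uniform subarrays of fixed sizes are disjoint with probability tending to $1$. Averaging \eqref{convolution} therefore gives, in the limit,
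\[
W_m(A^r\langle j\rangle)=\sum_{j'\le j}\binom j{j'}a^1_{j'}\,a^2_{j-j'} .
\]
So $\Phi^m=\Psi_1\Psi_2$, where $\Phi$ is given by \eqref{Phi} and $\Psi_i=\sum_ja^i_jt^j/j!\succeq0$. By property (b), the coefficient of $\prod_{i\in S}t_i$ in $\Psi_1$ is $\rho^1(x_S)$. The coefficient of this monomial is thus $u(x_S)$ in $\log\Psi_1$, and it is $c(x_S)$ in $\log\Phi$.

The polynomial $\det(I+A\diag t)$ has degree at most $1$ in each variable. Its irreducible factors $P_l$, normalized by $P_l(0)=1$, therefore depend on disjoint sets of variables $C_l$. The zero set of an irreducible polynomial is an irreducible analytic set, so Lemma~\ref{lem divisors} gives $\Psi_1=e^h\prod P_l^{k_l}$ with $h$ linear. Taking logarithms, we find that for $|S|\ge2$
\begin{equation}\label{local}
\begin{cases}
u(x_S)=k_l\,c(x_S)&\text{if }S\subset C_l,\\
u(x_S)=c(x_S)=0&\text{if $S$ is contained in no }C_l .
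\end{cases}
\end{equation}

\smallskip
\emph{The exponent is constant.} By \eqref{local}, in orders $n\ge2$ we have $u=0$ a.e.\ on $\{c=0\}$, and $u/c\in\{0,\dots,m\}$ a.e.\ on $\{c\ne0\}$. For $k\in\{0,\dots,m\}$, let $E_k$ be the set of points $x_1$ such that, for some $n\ge2$, the set
\[
\{y\in E^{n-1}:\ c(x_1,y)\ne0,\ u(x_1,y)=k\,c(x_1,y)\}
\]
has positive measure.

Apply \eqref{local} to tuples $(x_1,y,y')$. If $c(x_1,y)$ and $c(x_1,y')$ are both non-zero, the two index sets lie in the same $C_l$, and the two ratios $u/c$ agree. So the sets $E_k$ are disjoint up to null sets. By Fubini's theorem and symmetry, almost every tuple of length at least $2$ with $c\ne0$ and $u=kc$ has all its points in $E_k$. Hence $c$ vanishes on almost all tuples meeting both $E_k$ and its complement. By \eqref{expansion}, the restrictions of $\xi$ to these two sets are independent.

If $\lambda(E_k)>0$, the restriction to $E_k$ is non-trivial, since one of its truncated correlation functions $mc$ is non-zero. As $\xi$ is not Poisson, this happens for some $k$. As $\xi$ is connected, this $k$ is unique and $\xi$ has no point outside $E_k$. Thus $u=kc$ a.e.\ in all orders $n\ge2$. For small $g$, we obtain
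\[
\log G_{\xi_1}(g)=k\log D_L(g)+\int ag\,d\lambda,\qquad a(x)=u(x)-kL(x,x).
\]
The two formulas of the theorem follow by analyticity, since $G_\eta=D_L$ and $G_{\xi_1}G_{\xi_2}=D_L^m$.

\smallskip
\emph{The trace class case.} Add the vectors $v(x_i),v'(x_i)\in\ell^2$ to the components of $F$, and the exceptional set of the representation of $L$ to $\mathcal N_1$. Then $b_i=L(x_i,x_i)$, so $\Phi$ is a polynomial. Its $m$-th power dominates $\Psi_1$ coefficientwise, so $\Psi_1$ is a polynomial too, and $h=0$. Therefore \eqref{local} also holds for $|S|=1$. Applying it to tuples $(x_1,y)$ with $c(x_1,y)\ne0$, we get $a=0$ a.e.\ on $E_k$. Outside $E_k$, both $u(x)$ and $L(x,x)$ vanish a.e.
\end{proof}

The last theorem uses neither \eqref{S} nor the clusters. It rests on the following fact.

\begin{lemma}\label{lem simple}
Let $L$ be a kernel and $\Lambda$ a compact set. If $D_L$ has a zero in $L^\infty(\Lambda)$, there are $g,\varphi\in L^\infty(\Lambda)$ such that $z\mapsto D_L(g+z\varphi)$ has a simple zero at $z=0$.
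\end{lemma}

\begin{proof}
Let $Z$ be the zero set of $D_L$, that is, the set of $g$ for which $\I+g\LL$ is not invertible. For $g\in Z$, let $N(g)$ and $N'(g)$ be the right and left null spaces of this operator in $L^2(\Lambda)$, for the pairing $\int hf\,d\lambda$. They have the same finite dimension $r(g)\ge1$. Call $g\in Z$ \emph{good} if the product $h\cdot\LL f$ is non-zero in $L^1$ for all non-zero $f\in N(g)$ and $h\in N'(g)$.

We first show that good zeros exist. Each term of the series \eqref{expansion} for $D_L$ is weak-$*$ continuous on bounded subsets of $L^\infty$, and the series converges uniformly on them by Cauchy's estimates. So the intersection of $Z$ with a large closed ball is non-empty and weak-$*$ compact. Let $g$ minimize the lower semicontinuous function $\int|g|^2d\lambda$ on this set. Note that $g\ne0$.

Let $f\in N(g)$ and $h\in N'(g)$ be non-zero. They remain null vectors when $g$ is replaced by $g\one_{f\ne0}$ and by $g\one_{h\ne0}$ respectively. By minimality, $f$ and $h$ are non-zero a.e.\ on $\{g\ne0\}$. On this set $\LL f=-f/g$, so $g$ is good.

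Now choose a good $g$ with $r=r(g)$ minimal. Take bounded maps $U:\C^r\to L^2$ and $V:L^2\to\C^r$ such that $T_g=\I+g\LL+UV$ is invertible. For $g'$ near $g$, set
\[
M(g')=I_r-VT_{g'}^{-1}U .
\]
By \eqref{mult}, $D_L(g')$ is the product of $\det M(g')$ and a holomorphic function without zeros. The maps $v\mapsto T_{g'}^{-1}Uv$ and $w\mapsto w^{\mathsf T}VT_{g'}^{-1}$ identify the right and left null spaces of $M(g')$ with those of $\I+g'\LL$. In particular $M(g)=0$. By continuity and compactness of the unit sphere of $\C^r$, all zeros near $g$ are good. The differential of $M$ at $g$ is
\[
dM(\varphi)=\Big(\int\varphi\,h_i\,\LL f_j\,d\lambda\Big)_{i,j\le r},
\]
where $(f_j)$ and $(h_i)$ are the corresponding bases of $N(g)$ and $N'(g)$.

Since $g$ is good, the functions $h_i\,\LL f_1$ are linearly independent. So the first column of $M$ is a submersion at $g$, and near $g$ it vanishes on a submanifold of codimension $r$. This submanifold consists of good zeros. By the minimality of $r$, the whole matrix $M$ vanishes on it.

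Suppose that $r\ge2$. The second column of $dM$ then vanishes on the kernel of the first one. This means that there is an endomorphism $Q$ of $N'(g)$ such that $h\,\LL f_2=(Qh)\,\LL f_1$ for all $h\in N'(g)$. An eigenvector $h$ of $Q$, with eigenvalue $\mu$, satisfies $h\,\LL(f_2-\mu f_1)=0$. This contradicts the fact that $g$ is good. Hence $r=1$ and $dM\ne0$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th integer}]
Let $\xi$ be a $(\gamma,L)$-process. If $D_L$ has no zero, no operator $g\LL_\Lambda$ has a non-zero eigenvalue. Then $D_L(g)=\exp\int g(x)L(x,x)\lambda(dx)$, so $\xi$ is Poisson and $\Gamma(L)=(0,\infty)$.

Otherwise, take $g$ and $\varphi$ as in Lemma~\ref{lem simple}. By \eqref{modulus}, the modulus of the entire function $z\mapsto G_\xi(g+z\varphi)$ is equivalent to $C|z|^\gamma$ at $0$, with $C>0$. So $\gamma\in\N$. This applies to every element of $\Gamma(L)$.

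Finally, if $\xi$ is the sum of $n$ independent copies of a point process $\zeta$, then $G_\zeta=D_L^{\gamma/n}$ near $0$, so $\gamma/n\in\Gamma(L)$. When $\xi$ is not Poisson, this is impossible for $n>\gamma$.
\end{proof}

\end{document}
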